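# Sharp Total Variation Null Approximation for Two-Sample Tests of High Dimensional Means under Dependency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Liu and Xia (2014) test the equality of two $p$-dimensional mean vectors by the largest of $p$ dependent squared statistics. They show that, for covariance matrices with bounded spectrum, this maximum has the same limiting null distribution as under independence. Under the same assumption we compare the joint law of the $k$ largest statistics with its counterpart under independence. We determine their total variation distance up to constant factors, for each covariance matrix, each $p$ and each $1\le k\le p$. The distance tends to zero if and only if $k\|\boldsymbol R-\boldsymbol I\|_F^2=o(p^2)$, where $\boldsymbol R$ is the correlation matrix of the statistics. Hence every test based on the $o(p)$ largest statistics can be calibrated as if they were independent. Results for arbitrary alternatives and for an estimated precision matrix are also given.

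**Keywords:** High dimensional test, limiting null distribution, normal comparison, order statistics, precision matrix, rate of convergence, total variation.

## 1 Introduction

Let $\boldsymbol X_1,\dots,\boldsymbol X_{n_1}$ and $\boldsymbol Y_1,\dots,\boldsymbol Y_{n_2}$ be independent random samples from $N_p(\boldsymbol\mu_1,\boldsymbol\Sigma)$ and $N_p(\boldsymbol\mu_2,\boldsymbol\Sigma)$. We wish to test
$$H_0:\boldsymbol\mu_1=\boldsymbol\mu_2\quad\text{versus}\quad H_1:\boldsymbol\mu_1\ne\boldsymbol\mu_2$$
when $p$ is large. Sum of squares tests, such as those of Bai and Saranadasa (1996) and Chen and Qin (2010), suit dense differences. For sparse differences, Cai, Liu and Xia (2014) multiply the data by $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$ and use the largest squared standardized difference. Their Theorem 1 gives this statistic a type I extreme value limit. Feng, Jiang, Li and Liu (2022) obtained the same limit under weaker conditions on the correlations.

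Procedures that use many large statistics can detect weaker signals than the maximum. Examples are higher criticism (Hall and Jin, 2010) and thresholded sums (Zhong, Chen and Xu, 2013; Chen, Li and Zhong, 2019). These procedures have been analyzed separately, under mixing or decay conditions. This raises two questions. How many of the largest statistics behave jointly as under independence? How large is the error?

The closest results come from extreme value theory. For stationary normal sequences with maximal correlation $r$, Rootzén (1983) obtained errors of order roughly $p^{-(1-r)/(1+r)}$ for the maximum, for exceedances of several levels, and for the distribution function of a fixed number of largest values. He showed that this order is attained by $m$-dependent sequences. Jirak and Peer (2027) obtain a dependence term of this order for maxima of non-Gaussian sums. Holst and Janson (1990) bound the total variation error of the Poisson approximation to the number of Gaussian exceedances. In another direction, Han and Niles-Weed (2024) compare an unlabelled sample of independent, non-identically distributed variables with an i.i.d. sample.

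This paper answers both questions under the eigenvalue condition of Cai, Liu and Xia (2014) alone. Our main result is a finite sample comparison in total variation for the values of the $k$ largest statistics. It covers the whole range from the maximum to the complete ordered sample. Its upper and lower bounds match for each individual matrix, and no ordering of the variables or decay of the correlations is needed.

Section 2 defines the statistics. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Section 5.

## 2 Methodology

Write $n=n_1n_2/(n_1+n_2)$. We denote by $|\cdot|_\infty$ the largest absolute entry, by $\|\cdot\|_F$ the Frobenius norm and by $\|\cdot\|_{L_1}$ the largest absolute column sum. For $\boldsymbol z\in\mathbb R^p$, let $\boldsymbol z^{[k]}$ list the $k$ largest of $z_1^2,\dots,z_p^2$ in decreasing order. Throughout, $\boldsymbol\xi\sim N(0,\boldsymbol I_p)$, $\phi$ is the standard normal density, and $d_{TV}$ is the total variation distance between laws. We write $a\asymp b$ if $ca\le b\le Ca$ for positive constants $c,C$.

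### 2.1 Oracle Procedures

For an invertible matrix $\boldsymbol A$, set
$$Z_i=\frac{\sqrt n\,\{\boldsymbol A(\bar{\boldsymbol X}-\bar{\boldsymbol Y})\}_i}{(\boldsymbol A\boldsymbol\Sigma\boldsymbol A')_{ii}^{1/2}},\qquad 1\le i\le p,$$
and let $\boldsymbol R=(r_{ij})$ be the correlation matrix of $\boldsymbol Z$. The statistics of Cai, Liu and Xia (2014) are $M_{\boldsymbol A}=\boldsymbol Z^{[1]}$ with $\boldsymbol A=\boldsymbol\Omega$, $\boldsymbol\Omega^{1/2}$ or $\boldsymbol I$.

More generally, one may choose any Borel set $\mathcal C$ with $P(\boldsymbol\xi^{[k]}\in\mathcal C)=\alpha$ and reject $H_0$ when $\boldsymbol Z^{[k]}\in\mathcal C$. The largest size error over all such tests and all $\alpha$ is
$$d_k(\boldsymbol R)=d_{TV}(\boldsymbol Z^{[k]},\boldsymbol\xi^{[k]}),\qquad \boldsymbol Z\sim N(0,\boldsymbol R).$$

### 2.2 Data-Driven Procedure

Let $\boldsymbol\Sigma_n$ be the pooled sample covariance matrix. Let $\widehat{\boldsymbol\Omega}$ be a symmetric matrix computed from the centered observations $\boldsymbol X_l-\bar{\boldsymbol X}$ and $\boldsymbol Y_l-\bar{\boldsymbol Y}$. Set
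$$\widehat Z_i=\frac{\sqrt n\,\{\widehat{\boldsymbol\Omega}(\bar{\boldsymbol X}-\bar{\boldsymbol Y})\}_i}{(\widehat{\boldsymbol\Omega}\boldsymbol\Sigma_n\widehat{\boldsymbol\Omega})_{ii}^{1/2}}.$$
Then $\widehat{\boldsymbol Z}^{[1]}$ is the statistic $M_{\widehat{\boldsymbol\Omega}}$ of Cai, Liu and Xia (2014).

## 3 Theoretical Analysis

### 3.1 Null Distributions of the Oracle Statistics

Cai, Liu and Xia (2014) assume

**(C1)** $C_0^{-1}\le\lambda_{\min}(\boldsymbol\Sigma)\le\lambda_{\max}(\boldsymbol\Sigma)\le C_0$ for a constant $C_0>1$.

For their three choices of $\boldsymbol A$, this implies the following condition with $\lambda=C_0^{-2}$.

**(C1′)** $\lambda\le\lambda_{\min}(\boldsymbol R)\le\lambda_{\max}(\boldsymbol R)\le\lambda^{-1}$ for a constant $0<\lambda<1$.

Condition (C1′) gives $|r_{ij}|\le1-\lambda$ for $i\ne j$ and $\sum_jr_{ij}^2\le\lambda^{-1}$. Put $q=k/p$ and $L=\log(ep/k)$, and define
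$$\Delta_k(\boldsymbol R)=\frac1p\sum_{i\ne j}\min(1,L^2r_{ij}^2)\;q^{\frac{1-|r_{ij}|}{1+|r_{ij}|}}\;L^{-\frac{|r_{ij}|}{1+|r_{ij}|}}.$$

**Theorem 1.** *Suppose that (C1′) holds. There are constants $c,C>0$, depending only on $\lambda$, such that for all $p\ge2$ and $1\le k\le p$,*
$$c\,\Delta_k(\boldsymbol R)\le d_k(\boldsymbol R)\le C\,\Delta_k(\boldsymbol R).$$

**Corollary 1.** *Suppose that (C1′) holds.*

*(i) As $p\to\infty$, $d_k(\boldsymbol R)\to0$ if and only if $k\|\boldsymbol R-\boldsymbol I\|_F^2=o(p^2)$. In particular, $d_k(\boldsymbol R)\to0$ whenever $k=o(p)$.*

*(ii) For the complete ordered sample, $d_p(\boldsymbol R)\asymp\|\boldsymbol R-\boldsymbol I\|_F^2/p$.*

*(iii) Fix $0<r\le1-\lambda$. The supremum of $d_k(\boldsymbol R)$ over the matrices that also satisfy $\max_{i\ne j}|r_{ij}|\le r$ is of order $q^{(1-r)/(1+r)}L^{-r/(1+r)}$, with constants depending on $\lambda$ and $r$.*

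Taking $k=1$ in (i) and using the classical limit for independent variables recovers all three parts of Theorem 1 of Cai, Liu and Xia (2014). Thus their hypotheses already imply a total variation approximation for $o(p)$ order statistics. By (i), this range cannot be enlarged when $\|\boldsymbol R-\boldsymbol I\|_F^2\asymp p$.

For $k=1$ our lower bound uses an event of the form $\{M_{\boldsymbol A}\le x\}$. Hence $\Delta_1(\boldsymbol R)$ is also the exact order of the Kolmogorov distance between $M_{\boldsymbol A}$ and the maximum of $p$ independent $\chi^2_1$ variables.

As an example, in Model 1 of that paper the variables form independent pairs with correlation $0.8$. For $\boldsymbol A=\boldsymbol\Omega$ we get $d_k\asymp(k/p)^{1/9}\{\log(ep/k)\}^{-4/9}$ for all $k$.

### 3.2 Power and the Data-Driven Statistics

A comparison with independent variables also holds under the alternative. Let $\boldsymbol\theta=E\boldsymbol Z$. Let $\mathcal N_u(\boldsymbol z)$ be the point process formed by those values $|z_i|$ that exceed $u$.

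**Theorem 2.** *Suppose that (C1′) holds. There are $c,C>0$, depending only on $\lambda$, such that for all $\boldsymbol\mu_1,\boldsymbol\mu_2$ and $u\ge|\boldsymbol\theta|_\infty$,*
$$d_{TV}\{\mathcal N_u(\boldsymbol Z),\mathcal N_u(\boldsymbol\theta+\boldsymbol\xi)\}\le Ce^{-c(u-|\boldsymbol\theta|_\infty)^2}.$$
*Moreover, for every $u>0$,*
$$\Big|P(M_{\boldsymbol A}\le u^2)-\prod_{i=1}^pP(|\theta_i+\xi_i|\le u)\Big|\le Ce^{-c(u-|\boldsymbol\theta|_\infty)^2}.$$

This gives the asymptotic power of the maximum test whenever $\big|u-|\boldsymbol\theta|_\infty\big|\to\infty$. The difference of the means need not be sparse, and its support need not be random.

**Theorem 3.** *Suppose that (C1) holds and $\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{L_1}=O_P(1)$. Suppose also that, with probability tending to one, the singular values of $\widehat{\boldsymbol\Omega}$ lie in a fixed compact subset of $(0,\infty)$. If $k=o(p)$ and $k(\log p)^3=o(n)$, then under $H_0$,*
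$$d_{TV}(\widehat{\boldsymbol Z}^{[k]},\boldsymbol\xi^{[k]})\to0.$$

Theorem 4(i) of Cai, Liu and Xia (2014) treats $k=1$ and assumes $\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{L_1}=o_P(1/\log p)$. Here $\widehat{\boldsymbol\Omega}$ need not be consistent. For $k=1$, our growth condition is the one in their Proposition 1.

## 4 Discussions

The lower eigenvalue bound cannot be dropped from Theorem 1, although the extreme value limit does not need it. Let $\boldsymbol Z$ consist of independent blocks distributed as $(\xi_1,\xi_2,(\xi_1+\xi_2)/\sqrt2)$. Lemma 6 of Cai, Liu and Xia (2014) applies to its maximum. Take $k=\lfloor p^{3/4}\rfloor$ and define $u$ by $pP(|\xi_1|>u)=k/2$. With probability tending to one, fewer than $k$ of the $|Z_i|$ exceed $u$, and some block has its first two entries above $u$. Three of the $k$ largest absolute values then satisfy $z_1+z_2=\sqrt2z_3$. This has probability zero under independence, so $d_k\to1$.

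We have strengthened the conclusion under (C1), and we do not cover every matrix allowed by Feng et al. (2022). The results are for Gaussian data, and the constants are not explicit. Sharpness is claimed for Theorem 1 and Corollary 1 only.

## 5 Proof of Main Results

In Sections 5.1–5.4, $c$ and $C$ are positive constants that depend only on $\lambda$, unless another dependence is shown.

The proof uses the Gaussian interpolation of Plackett (1954), differentiated twice. It also uses the Poisson mixture representation of squared normal variables, which is central in Royen (2014). The second derivative consists of terms with two, three and four distinct indices. The first of these has order $\Delta_k$ after integration. Permutation symmetry lets us control the other two by quadratic forms.

### 5.1 Technical Lemmas

Put $s=\lambda/4$ and $\boldsymbol B=(B_{ij})=(\boldsymbol R-\boldsymbol I)/s$. For $t\in[0,1]$ let
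$$\boldsymbol V\sim N\big(0,(s^{-1}-1)\boldsymbol I+t\boldsymbol B\big)$$
be independent of $\boldsymbol\xi$, and set $U_i=(V_i+\xi_i)^2/2$. Then $2s\boldsymbol U$ has the law of $(\xi_i^2)$ at $t=0$ and the null law of $(Z_i^2)$ at $t=1$. The eigenvalues of $\operatorname{Cov}(\boldsymbol V)$ lie in $[3,4/\lambda^2]$. The same holds for the conditional covariance of some coordinates given the others.

We generate $\boldsymbol U$ coordinatewise through a chain $\boldsymbol V\to\boldsymbol K\to\boldsymbol U$. Given $\boldsymbol V$, the $K_i$ are independent Poisson$(V_i^2/2)$ variables. Given $K_i=a$, the variable $U_i$ has density
$$g_a(x)=x^{a-1/2}e^{-x}/\Gamma(a+1/2).$$

For $0\le\rho\le2$ put $\tau_\rho=s/(1+\rho)$. Let $E_\rho$ refer to a single coordinate $(V,K,U)$ of this chain, started from $V\sim N(0,\tau_\rho^{-1}-1)$. Write $\rho_{ij}=t|r_{ij}|$. Suppose that $|S|=d\in\{2,3\}$ and that $\rho_{ij}\le\rho\le1$ for distinct $i,j\in S$. The covariance of $(V_i)_{i\in S}$ then lies between $3\boldsymbol I$ and $(\tau_{(d-1)\rho}^{-1}-1)\boldsymbol I$. Comparing densities gives, for $f_i\ge0$,
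$$E\prod_{i\in S}f_i(V_i,K_i)\le C\prod_{i\in S}E_{(d-1)\rho}f_i(V,K).\tag{1}$$

Let $F$ be a bounded measurable function of the $k$ largest coordinates of $\boldsymbol U$. Define
$$\bar F(\boldsymbol y)=E[F\mid\boldsymbol K=\boldsymbol y],\qquad G(\boldsymbol v)=E[F\mid\boldsymbol V=\boldsymbol v],\qquad J(t)=EF.$$
The function $\bar F$ is permutation invariant. The function $G$ is even in each coordinate and, being a Gaussian convolution, has bounded derivatives. Gaussian interpolation gives $J'(t)=\frac12\sum_{i\ne j}B_{ij}E\partial_i\partial_jG(\boldsymbol V)$, so $J'(0)=0$. Hence
$$J(1)-J(0)=\int_0^1(1-t)J''(t)\,dt,\qquad J''=\tfrac12I_2+I_3+\tfrac14I_4,\tag{2}$$
where, with all sums over distinct indices,
$$I_2=\sum B_{ij}^2E\partial_i^2\partial_j^2G,\qquad I_3=\sum B_{ij}B_{il}E\partial_i^2\partial_j\partial_lG,\qquad I_4=\sum B_{ij}B_{ll'}E\partial_i\partial_j\partial_l\partial_{l'}G.$$

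Let $\nabla_i$ be the forward difference in $y_i$. Differentiating the Poisson probabilities shows that, inside $G(\boldsymbol v)=E[\bar F(\boldsymbol K)\mid\boldsymbol V=\boldsymbol v]$,
$$\partial_i\ \text{ acts as }\ v_i\nabla_i,\qquad \partial_i^2\ \text{ acts as }\ \nabla_i+v_i^2\nabla_i^2.\tag{3}$$
For $|S|\le4$, the symbol $\nabla^S$ denotes any product $\prod_{i\in S}\nabla_i^{d_i}$ with $d_i\in\{1,2\}$.

The first two lemmas are known. In both, $\boldsymbol V$ is any Gaussian vector, with any mean, whose covariance has eigenvalues in $[a,b]$ with $a>0$. Lemma 1 is the spectral gap of the Gaussian Gibbs sampler (Amit, 1996), and we include its short proof.

**Lemma 1.** *Let $\xi_i$ be standard normal variables, independent of each other and of $\boldsymbol V$. Let $f$ be a square integrable function of $(\boldsymbol V,\boldsymbol\xi)$ with values in a separable Hilbert space. If $f_i$ is such a function that does not depend on $(V_i,\xi_i)$, then*
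$$E\|f-Ef\|^2\le(b/a)\sum_iE\|f-f_i\|^2.$$

*Proof.* We may take $f$ real and $\boldsymbol V$ centered, with precision matrix $\boldsymbol\Theta$. In the linear span of all the variables, let $\Pi_i$ be the projection onto the span of $(V_j,\xi_j)_{j\ne i}$. Then $I-\Pi_i$ projects onto the span of $(\boldsymbol\Theta\boldsymbol V)_i$ and $\xi_i$. The correlation matrix of $\boldsymbol\Theta\boldsymbol V$ has eigenvalues at least $a/b$, so $\sum_i(I-\Pi_i)\succeq(a/b)I$.

On the Wiener chaos of order $d\ge1$, conditioning on $(V_j,\xi_j)_{j\ne i}$ acts as $\Pi_i^{\otimes d}$, and $I-\Pi_i^{\otimes d}\succeq(I-\Pi_i)\otimes I^{\otimes(d-1)}$. Sum over $i$ and $d$, and use that the conditional expectation minimizes $E\|f-f_i\|^2$. □

Since $K_i$ can be generated from $V_i$ and an independent normal variable, Lemma 1 also applies to functions of $(\boldsymbol V,\boldsymbol K)$.

**Lemma 2** (Chen, Dafnis and Paouris, 2015, Theorem 1). *For measurable $f_i\ge0$,*
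$$E\prod_if_i(V_i)\le\prod_i\{Ef_i(V_i)^{b/a}\}^{a/b}.$$

For integers $a,m\ge0$ let
$$T_m(a)=P\{\mathrm{Gamma}(a+3,1)>m\}=P\{\mathrm{Poisson}(m)\le a+2\}.$$
Put $\varepsilon=s^2/64$. Given weights $b_m\in[0,1]$, define
$$\kappa(a)=\sum_{m\ge0}b_mT_m(a),\qquad A_1(\rho)=\sum_mb_m(1+m)^5e^{-\tau_\rho m},\qquad A_2(\rho)=\sum_mb_me^{-(\tau_\rho+\varepsilon)m}.$$
Note that $\kappa(a)\le a+4$. Write $W=1+V^2+K$ and $W_i=1+V_i^2+K_i$.

**Lemma 3.** *For $0\le\rho\le1$ and $1\le d\le5$,*
$$E_\rho[W^dT_m(K)]\le C(1+m)^{d-1/2}e^{-\tau_\rho m}.\tag{4}$$
*Moreover, $E_\rho[W^5\kappa(K)]\le CA_1(\rho)$ and $E_\rho[W^4\kappa(K)^2]\le CA_2(\rho)$.*

*Proof.* Write $\tau=\tau_\rho\in[s/2,s]$. The variable $K$ is negative binomial, with $P(K=a)\le C(1+a)^{-1/2}(1-\tau)^a$. Given $K=a$, the variable $V^2/2$ is gamma with shape $a+1/2$ and scale $1-\tau$. Thus
$$E_\rho[W^d;K=a]\le C(1+a)^{d-1/2}(1-\tau)^a.$$
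With $\Pi\sim\mathrm{Poisson}(m)$, the left side of (4) is at most
$$CE\sum_{a\ge(\Pi-2)_+}(1+a)^{d-1/2}(1-\tau)^a\le CE[(1+\Pi)^{d-1/2}(1-\tau)^\Pi].$$
The last expectation equals $e^{-\tau m}E(1+\Pi')^{d-1/2}$, where $\Pi'\sim\mathrm{Poisson}((1-\tau)m)$. This proves (4), and the bound by $A_1$ follows.

Next let $2\beta=\tau+\tau^2/8$. Chernoff's inequality gives $T_m(a)\le e^{-\beta m}(1-\beta)^{-a-3}$. Since $(1-\beta)^2\ge1-\tau+\tau^2/8$, summing over $a$ yields
$$E_\rho[W^4T_m(K)^2]\le Ce^{-2\beta m}\le Ce^{-(\tau+2\varepsilon)m}.$$
Finally, $\kappa^2\le C\sum_mb_me^{\varepsilon m}T_m^2$ by the Cauchy–Schwarz inequality and $b_m^2\le b_m$. □

**Lemma 4.** *Suppose that $|\nabla^S\bar F(\boldsymbol y)|\le C\{\prod_{i\in S}\kappa(y_i)+\mathcal R(\boldsymbol y)\}$ for $|S|\in\{3,4\}$, where $0\le\mathcal R\le1$. Then*
$$|I_3|+|I_4|\le C\sum_{i\ne j}r_{ij}^2A_1(\rho_{ij})A_2(\rho_{ij})+C\Big\{\sum_{i\ne j}r_{ij}^2A_1(\rho_{ij})^2\Big\}^2+Cp^2\|\boldsymbol R-\boldsymbol I\|_F^2\{E\mathcal R(\boldsymbol K)\}^{1/2}.$$

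*Proof.* Express $I_3$ and $I_4$ by (3), and truncate each $\nabla^S\bar F(\boldsymbol y)$ at $\pm C\prod_{i\in S}\kappa(y_i)$. By the Cauchy–Schwarz inequality and $(\sum|B_{ij}|)^2\le p^2\|\boldsymbol B\|_F^2$, the resulting error is bounded by the last term in the statement. Call the truncated sums $\tilde I_3$ and $\tilde I_4$.

Let $(\boldsymbol e_a)_{a\ge0}$ be the standard basis of $\ell^2$, and define
$$\eta_i=V_i(1+K_i)\kappa(K_i)\boldsymbol e_{K_i},\qquad h_i=\sum_jB_{ij}\eta_j,\qquad Q=\sum_{i,j}B_{ij}\,\eta_i\otimes\eta_j.$$

Fix $\boldsymbol y$. By permutation invariance, $\nabla_i\nabla_j\nabla_l\nabla_{l'}\bar F(\boldsymbol y)$ depends on the distinct indices only through $(y_i,y_j,y_l,y_{l'})$. Its truncation therefore defines an array indexed by $(a_1,\dots,a_4)$, which we set to zero at values that do not occur. After division by $\prod_{d=1}^4(1+a_d)\kappa(a_d)$, this array has $\ell^2$ norm at most $C$. Hence
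$$|\tilde I_4|\le CE\Big\|\sum_{\text{distinct}}B_{ij}B_{ll'}\,\eta_i\otimes\eta_j\otimes\eta_l\otimes\eta_{l'}\Big\|.$$
Inclusion–exclusion over the coincidences between $\{i,j\}$ and $\{l,l'\}$ bounds this norm by
$$\|Q\|^2+4\sum_i\|\eta_i\|^2\|h_i\|^2+2\sum_{i,j}B_{ij}^2\|\eta_i\|^2\|\eta_j\|^2.$$
The same argument for the indices $j,l$, with $i$ fixed, gives
$$|\tilde I_3|\le C\sum_iE\Big[(1+V_i^2)\kappa(K_i)\Big(\|h_i\|^2+\sum_jB_{ij}^2\|\eta_j\|^2\Big)\Big].$$

Deleting the index $i$ changes $Q$ by $\eta_i\otimes h_i+h_i\otimes\eta_i$. So Lemma 1 gives $E\|Q-EQ\|^2\le C\sum_iE\|\eta_i\|^2\|h_i\|^2$. Since $\|\eta_i\|^2\le W_i^3\kappa(K_i)^2\le4W_i^4\kappa(K_i)$, we obtain
$$|\tilde I_3|+|\tilde I_4|\le C\|EQ\|^2+C\sum_iE\Big[W_i^4\kappa(K_i)\Big(\|h_i\|^2+\sum_jB_{ij}^2\|\eta_j\|^2\Big)\Big].\tag{5}$$

For $j\ne i$, the law of $V_j$ given $V_i$ is $N(\beta,v)$ with $|\beta|\le C|r_{ij}V_i|$ and $v\ge3$. Given also $|V_j|$ and $K_j$, the sign of $V_j$ has mean $\tanh(\beta|V_j|/v)$. Therefore
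$$\|E[\eta_j\mid V_i]\|\le C|r_{ij}V_i|\,E[W_j^2\kappa(K_j)\mid V_i].\tag{6}$$
Given $V_i$, the variable $K_i$ is independent of the other coordinates. So (6), (1) and Lemma 3 yield
$$\|EQ\|\le C\sum_{i\ne j}r_{ij}^2A_1(\rho_{ij})^2.$$

Bound the conditional variance of $h_i$ by Lemma 1. Bound its conditional mean by (6), the Cauchy–Schwarz inequality and $\sum_jr_{ij}^2\le C$. This gives
$$E[\|h_i\|^2\mid V_i,K_i]\le CW_i\sum_{j\ne i}r_{ij}^2E[W_j^4\kappa(K_j)^2\mid V_i].$$
The sum in (5) is thus at most $C\sum_{i\ne j}r_{ij}^2E[W_i^5\kappa(K_i)W_j^4\kappa(K_j)^2]$. Applying (1) and Lemma 3 once more completes the proof. □

To bound the differences of $\bar F$, we split off identically distributed components from the $U_l$. This is a classical device in local limit theory. The resulting bound plays the role of the smoothness inequalities in Poisson approximation; see Roos (2017).

For $m\ge0$ let $\nu_m(x)=x^{-1/2}/z_m$ be a probability density on $[m,m+2]$, so that $z_m\asymp(1+m)^{-1/2}$. With $0^0=1$, put
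$$\alpha_m(a)=\frac{z_mm^ae^{-m-2}}{2\Gamma(a+1/2)}.$$
Then $\alpha_m(a)\nu_m\le g_a/2$, and so $\sum_m\alpha_m(a)\nu_m\le g_a$ almost everywhere. Given $\boldsymbol K$, we may therefore generate the $U_l$ independently as follows. With probability $\alpha_m(K_l)$, give $l$ the *mark* $m$ and draw $U_l$ from $\nu_m$. If no mark is given, draw $U_l$ from the normalized remainder of $g_{K_l}$.

Let $N_m^S$ be the number of indices outside $S$ with mark $m$, and let
$$\gamma_m^S=(1+N_m^S)^{-1/2}\,I\{N_{m+2}^S<k\}.$$

**Lemma 5.** *If $|F|\le1$ and $|S|\le4$, then*
$$|\nabla^S\bar F(\boldsymbol y)|\le CE\Big[\min\Big\{1,\prod_{i\in S}\sum_m\gamma_m^ST_m(y_i)\Big\}\,\Big|\,\boldsymbol K=\boldsymbol y\Big].$$

*Proof.* Condition on the marks outside $S$ and on the unmarked values outside $S$. The bound by a constant is trivial.

Let $i\in S$ and $a=y_i$. Since $g_{a+1}-g_a=-g_{a+1}'$, taking a first or second difference replaces the density of $U_i$ by $-H'$, where $H=g_{a+1}$ or $H=g_{a+2}-g_{a+1}$. In both cases $H(0)=0$ and $|H|+|H'|\le3(g_a+g_{a+1}+g_{a+2})$.

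Take a piecewise linear partition of unity $(\chi_m)$ on $[0,\infty)$, with $\chi_m$ supported in $[m,m+2]$ and $|\chi_m'|\le1$. Write $-(\chi_mH)'=\ell_{i,m}\nu_m$. Then
$$-H'=\sum_m\ell_{i,m}\nu_m,\qquad\int\ell_{i,m}\nu_m=0.$$
For $x\in[m,m+2]$, $x'\in[m+2,m+3]$ and any $a'\ge0$, we have $g_{a'}(x)/\nu_m(x)\le Cg_{a'}(x')$. Integrating over $x'$ shows that $|\ell_{i,m}|\le CT_m(y_i)$.

The conditional difference is now a sum, over $(m_i)_{i\in S}$, of the terms $E[F\prod_{i\in S}\ell_{i,m_i}(U_i)]$, in which the $U_i\sim\nu_{m_i}$ are independent. If $N^S_{m_i+2}\ge k$ for some $i$, then $F$ does not depend on $U_i$ and the term vanishes.

Otherwise choose disjoint sets $\mathcal S_i$, $i\in S$, where $\mathcal S_i$ consists of $i$ and $\lfloor N^S_{m_i}/4\rfloor$ indices outside $S$ with mark $m_i$. The variables indexed by $\mathcal S_i$ are i.i.d. Since $F$ is symmetric, we may replace each $\ell_{i,m_i}(U_i)$ by
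$$|\mathcal S_i|^{-1}\sum_{l\in\mathcal S_i}\ell_{i,m_i}(U_l).$$
These averages are independent and have $L^2$ norms at most $CT_{m_i}(y_i)(1+N^S_{m_i})^{-1/2}$. Summing over $(m_i)$ proves the lemma. □

Set $\mu_m=p(1+m)^{-1/2}e^{-sm}$.

**Lemma 6.** *There is $c_1=c_1(\lambda)>0$ such that $P(N_m^S\le c_1\mu_m)\le Ce^{-c_1\mu_m}$ for $S=\emptyset$. The same bound holds for $S=\{i,j\}$ conditionally on $(V_i,V_j)$, provided that $V_i^2+V_j^2\le p$.*

*Proof.* For $m>p$ we have $\mu_m\le C$, so assume $m\le p$. Suppose that $V_l+\xi_l\sim N(\beta,v)$, and let $f$ be the density of $U_l$. Then
$$E\frac{x^{K_l}e^{-x}}{\Gamma(K_l+1/2)}=\sqrt x f(x)=(\pi v)^{-1/2}e^{-x/v-\beta^2/(2v)}\cosh(\beta\sqrt{2x}/v).$$
Take $x=m$, by continuity if $m=0$. It follows that $l$ has mark $m$ with probability at least $c\mu_m/p$ whenever $|\beta|\le C$ and $s\le1/v\le s+C/p$.

Unconditionally, this holds for every $l$. In the conditional case it holds for every $l\notin S$ with $r_{il}^2+r_{jl}^2\le4/(\lambda p)$, and there are at least $p/2-2$ such indices.

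The marks are independent given $\boldsymbol V$. Apply Lemma 2 to $f_l=1-(1-e^{-1})P(l\text{ has mark }m\mid V_l)$, and use $f_l^{b/a}\le f_l$. This gives $Ee^{-N_m^S}\le Ce^{-c\mu_m}$ in both cases. Markov's inequality finishes the proof. □

The last lemma is needed only for Theorems 2 and 3.

**Lemma 7.** *Let $\boldsymbol Z\sim N(0,\boldsymbol R)$ satisfy (C1′), let $\sigma_i\in[1/2,2]$, and let $u\ge|\boldsymbol\theta|_\infty$. Then $\mathcal N_u((\theta_i+\sigma_iZ_i)_i)$ is within $Ce^{-c(u-|\boldsymbol\theta|_\infty)^2}$ in total variation of the Poisson process with the same mean measure.*

*Proof.* Write $\boldsymbol Z=\sqrt s(\boldsymbol V+\boldsymbol\xi)$ with $t=1$. Given $\boldsymbol V$, the variables $|\theta_i+\sigma_iZ_i|$ are independent, with densities $f_i$ say. Put $f=\sum_if_i$ and $\bar f=Ef$. All integrals below are over $(u,\infty)$.

Proposition 3.1 of Roos (2017) shows that the exceedance process of independent variables with densities $f_i$ is within $7.8\int\sum_if_i^2/f$ of the Poisson process with intensity $f$. By the Hellinger bound, Poisson processes with intensities $f$ and $\bar f$ are within distance
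$$\Big\{\int\big(f^{1/2}-\bar f^{1/2}\big)^2\Big\}^{1/2}\le\Big\{\int(f-\bar f)^2/\bar f\Big\}^{1/2}.\tag{7}$$
Considering the cases $f\ge\bar f/2$ and $f<\bar f/2$ separately gives
$$\sum_if_i^2/f\le2\Big\{\sum_if_i^2+(f-\bar f)^2\Big\}\Big/\bar f.$$
Lemma 1 gives $\operatorname{Var}f(z)\le C\sum_iEf_i(z)^2$. The total distance is therefore at most $C(\mathcal E+\sqrt{\mathcal E})$, where $\mathcal E=\int\sum_iEf_i^2/\bar f$.

Let $z_\pm=(\pm z-\theta_i)/\sigma_i$. Then $f_i(z)=\sum_\pm\phi(z_\pm/\sqrt s-V_i)/(\sigma_i\sqrt s)$. The two summands have means $\phi(z_\pm)/\sigma_i$ and second moments at most $Ce^{-z_\pm^2/(2-s)}$. For $z\ge u$ we have $|z_\pm|\ge(z-|\boldsymbol\theta|_\infty)/2$, so
$$Ef_i(z)^2\le Ce^{-c(z-|\boldsymbol\theta|_\infty)^2}Ef_i(z).$$
Hence $\mathcal E\le Ce^{-c(u-|\boldsymbol\theta|_\infty)^2}$. □

### 5.2 Proof of Theorem 1

Let $m_*$ be the least integer $m\ge0$ with $\mu_m\le k$. Then
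$$\mu_{m_*}\asymp k,\qquad 1+m_*\asymp L,\qquad e^{-sm_*}\asymp q\sqrt L.$$
For integers $x\ge m_*$ define
$$D_x(t)=\frac{1+x}k\sum_{i\ne j}r_{ij}^2\exp(-2\tau_{\rho_{ij}}x).$$
We have $2\tau_{\rho_{ij}}\ge s(1+\lambda/2)$, $\mu_x\le k$ and $\sum_{i\ne j}r_{ij}^2\le p/\lambda$. Together with $\tau_{\rho_{ij}}\le s$, these give
$$D_x(t)\le Ce^{-cx},\qquad D_{m_*}(t)\ge cp^{-2}\|\boldsymbol R-\boldsymbol I\|_F^2.\tag{8}$$
For $0\le r\le1$ we have $(1+tr)^{-1}-(1+r)^{-1}\asymp(1-t)r$, and hence
$$\int_0^1(1-t)e^{-2\tau_{tr}m_*}\,dt\asymp\frac{e^{-2\tau_rm_*}}{(1+rm_*)^2}\asymp\frac{(q^2L)^{1/(1+r)}}{(1+rL)^2}.$$
It follows that
$$\int_0^1(1-t)D_{m_*}(t)\,dt\asymp\Delta_k(\boldsymbol R).\tag{9}$$

**Upper bound.** Let $|F|\le1$. By (2) and (9), it suffices to prove $|J''(t)|\le CD_{m_*}(t)$. The crude bound $|J''|\le Cp^2\|\boldsymbol R-\boldsymbol I\|_F^2$ and (8) settle this for bounded $p$, so we assume that $p$ is large.

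Put $w_m=\mu_m^{-1/2}\min(1,k/\mu_m)^2$. For $j\ge0$,
$$w_{m_*+j}\le Ck^{-1/2}(1+j)^{1/4}e^{sj/2},\qquad w_{m_*-j}\le Ck^{-1/2}e^{-5sj/2}\quad(j\le m_*).$$
Thus, for $0\le d\le10$ and $s(1+\lambda/2)/2\le\tau\le3s/2$,
$$\sum_mw_m(1+m)^de^{-\tau m}\le Ck^{-1/2}(1+m_*)^de^{-\tau m_*}.\tag{10}$$

We first bound $I_2$. Let $S=\{i,j\}$ and $V_i^2+V_j^2\le p$. Lemma 6 gives $E[(1+N_m^S)^{-1}\mid V_i,V_j]\le C/\mu_m$. When $c_1\mu_{m+2}\ge k$, it also gives $P(N^S_{m+2}<k\mid V_i,V_j)\le Ce^{-c\mu_m}$. Together these imply
$$E[(\gamma_m^S)^2\mid V_i,V_j]\le Cw_m^2\quad\text{for all }m.$$
Given $(V_i,V_j)$, the marks outside $S$ are independent of $(K_i,K_j)$. The event $V_i^2+V_j^2>p$ has probability at most $Ce^{-cp}$. By (3), Lemma 5 and the conditional Cauchy–Schwarz inequality,
$$|E\partial_i^2\partial_j^2G|\le C\sum_{m,m'}w_mw_{m'}E[W_iT_m(K_i)W_jT_{m'}(K_j)]+Ce^{-cp}.$$
By (1), (4) and (10), the double sum is at most $Ck^{-1}(1+m_*)\exp(-2\tau_{\rho_{ij}}m_*)$. With (8), this proves $|I_2|\le CD_{m_*}(t)$.

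We next bound $I_3$ and $I_4$. Let $\mathcal G$ be the event that $N_m^\emptyset>c_1\mu_m$ for all $m$ with $\mu_m\ge(\log p)^2$. There are at most $C\log p$ such $m$, so Lemma 6 gives $P(\mathcal G^c)\le Cp^{-8}$. Take $b_m=\min\{1,(1+m)^5w_m\}$. On $\mathcal G$ we have $\gamma_m^S\le Cb_m$ for all $m$ and all $|S|\le4$. To see this, recall that $\gamma_m^S\le1$ and distinguish two cases.

- If $\mu_{m+2}\ge(\log p)^2$, then $1+N_m^S\ge c\mu_m$, and $N^S_{m+2}<k$ forces $\mu_m\le Ck$. So $\gamma_m^S\le Cw_m$.
- If $\mu_{m+2}<(\log p)^2$, then $1+m\ge c\log p$ and $w_m\ge c(\log p)^{-5}$. So $b_m\ge c$.

By Lemma 5, the hypothesis of Lemma 4 holds with $\mathcal R(\boldsymbol y)=P(\mathcal G^c\mid\boldsymbol K=\boldsymbol y)$. Bounding $A_1$ and $A_2$ by (10), we get
$$|I_3|+|I_4|\le C(1+m_*)^{38}\big(e^{-\varepsilon m_*}D_{m_*}+D_{m_*}^2\big)+Cp^{-2}\|\boldsymbol R-\boldsymbol I\|_F^2.$$
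By (8) this is at most $CD_{m_*}(t)$, which proves the upper bound.

**Lower bound.** For $k<256$ we have $d_k\ge d_1$ and $\Delta_k\asymp\Delta_1$. So we may assume that $k=1$ or $k\ge256$. Let $x=m_*+x_0$, where $x_0$ is a large integer to be chosen depending only on $\lambda$. Until the last paragraph of the proof, the constants do not depend on $x_0$.

Put $N=\#\{i:U_i>x\}$ and $\mu=EN$. The number $\mu$ does not depend on $t$, and $\mu\le C\mu_x\le Cke^{-sx_0}$. In particular $\mu\le k/2$ for large $x_0$.

If $k=1$, let $f(a)=I\{a=0\}$. If $k\ge256$, let $f(a)=\psi((a-\mu)/\sqrt k)$, where $\psi$ is a fixed smooth function supported in $[-1/2,1/2]$ with $\psi(z)=z^2/2$ for $|z|\le1/4$. In both cases $f(a)=0$ for $a\ge k$, and for all integers $a\ge0$,
$$|\nabla^df(a)|\le Ck^{-d/2}\quad(0\le d\le4),\qquad |k\nabla^2f(a)-1|\le C|a-\mu|/\sqrt k.\tag{11}$$
Thus $F=f(N)$ is a bounded function of the $k$ largest $U_i$. We shall show that $J''(t)\ge cD_x(t)$.

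*Step 1: the terms $I_3$ and $I_4$.* Let $N_{-S}$ count the exceedances of $x$ outside $S$. The function $\bar F$ is affine in each probability $P(U_i>x\mid K_i=y_i)$. Its mixed derivative in the probabilities indexed by $S$ is $E[\nabla^{|S|}f(N_{-S})\mid\boldsymbol K=\boldsymbol y]$. By (11), Lemma 4 applies with $b_m=k^{-1/2}I\{m=x\}$ and $\mathcal R=0$. With (8), it gives
$$|I_3|+|I_4|\le C(1+x)^{18}\big(e^{-\varepsilon x}D_x+D_x^2\big)\le Ce^{-cx}D_x.\tag{12}$$

*Step 2: the leading term.* Put $u=\sqrt{2x}$ and $\Psi_v(\beta)=P\{|N(\beta,v)|>u\}$. Write
$$\zeta_{ij}=\Psi_1''(V_i)\Psi_1''(V_j),\qquad e_{ij}=\exp(-2\tau_{\rho_{ij}}x).$$
Since $G$ is affine in each $\Psi_1(v_i)$,
$$I_2=\sum_{i\ne j}B_{ij}^2E[\zeta_{ij}\nabla^2f(N_{-\{i,j\}})].\tag{13}$$

We have $\Psi_1''(\beta)=-\phi'(u-\beta)-\phi'(u+\beta)$. Let $\varphi_r$ be the centered bivariate normal density with variances $1/s$ and correlation $r$. Then
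$$E\zeta_{ij}=2\,\partial_1\partial_2\varphi_{\rho_{ij}}(u,u)+2\,\partial_1\partial_2\varphi_{-\rho_{ij}}(u,u),$$
where
$$\partial_1\partial_2\varphi_r(u,u)=\Big\{\frac{s^2u^2}{(1+r)^2}+\frac{sr}{1-r^2}\Big\}\frac{s\,e^{-2sx/(1+r)}}{2\pi\sqrt{1-r^2}}.$$

Under $E_\rho$, the density of $V+\xi_1$ at $u$ is at most $Ce^{-\tau_\rho x}$, and the law of $\xi_1$ given $V+\xi_1=u$ is $N(\tau_\rho u,1-\tau_\rho)$. Therefore, for $0\le\rho\le2$,
$$E_\rho|\Psi_1''(V)|\le2E_\rho[|u-V|\phi(u-V)]\le C\sqrt x\,e^{-\tau_\rho x}.\tag{14}$$
These formulas and (1) show that, for large $x_0$,
$$cx\,e_{ij}\le E\zeta_{ij}\le E|\zeta_{ij}|\le Cx\,e_{ij}.\tag{15}$$

*Step 3: the effect of a pair on the other coordinates.* Let $M_{ij}=|E[N_{-\{i,j\}}\mid V_i,V_j]-\mu|$. We claim that
$$\sum_{i\ne j}r_{ij}^2E[|\zeta_{ij}|M_{ij}]\le Ce^{-cx}kD_x.\tag{16}$$

For $l\ne i,j$ put $\bar r_l=\max(|r_{il}|,|r_{jl}|)$, so that $\sum_l\bar r_l^2\le C$. Given $(V_i,V_j)$, we have $V_l+\xi_l\sim N(\beta_l,v_l)$, where
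$$|\beta_l|\le C\bar r_l(|V_i|+|V_j|),\qquad v_l\ge1,\qquad 0\le s^{-1}-v_l\le C\bar r_l^2.$$
The function $\Psi_v$ is even, and $\Psi_v''=2\partial_v\Psi_v$ is bounded for $1\le v\le1/s$. Since $\Psi_{1/s}(0)=\mu/p$, Taylor's formula gives
$$|\Psi_{v_l}(\beta_l)-\mu/p|\le C\bar r_l^2(1+V_i^2+V_j^2).\tag{17}$$
For $|\beta|\le u/2$ and $1\le v\le1/s$, we have $|\Psi_v''(\beta)|\le Ce^{-cx}$. So (17) holds with an additional factor $e^{-cx}$ when $|\beta_l|\le u/2$.

Suppose first that $\max(|V_i|,|V_j|)>2u$. By (17), $M_{ij}\le C(1+V_i^2+V_j^2)$. The formula for $\Psi_1''$ and the bound $e_{ij}\ge e^{-x/2}$ then give
$$|\zeta_{ij}|M_{ij}\le Cx^3e^{-x}\le Ce^{-cx}e_{ij}.$$

Suppose next that $\max(|V_i|,|V_j|)\le2u$. Choose $\delta=\delta(\lambda)>0$ so that $\bar r_l\le\delta$ implies $|\beta_l|\le u/2$. At most $C$ indices have $\bar r_l>\delta$, and $\mu/p\le Ce^{-sx}$. Hence
$$M_{ij}\le Ce^{-cx}+\sum_{l:\,\bar r_l>\delta}E[\Psi_1(V_l)\mid V_i,V_j].$$
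For an index $l$ in this sum, let $\rho=\max(\rho_{ij},\rho_{il},\rho_{jl})\le1-\lambda$. Then
$$3\tau_{2\rho}-2\tau_\rho=\frac{s(1-\rho)}{(1+2\rho)(1+\rho)}\ge c.$$
By (1) with $d=3$, by (14), and by $E_{2\rho}\Psi_1(V)\le2e^{-\tau_{2\rho}x}$,
$$E[|\zeta_{ij}|\Psi_1(V_l)]\le Cxe^{-3\tau_{2\rho}x}\le Ce^{-cx}e^{-2\tau_\rho x}.$$
Considering which pair attains the maximum $\rho$ shows that
$$e^{-2\tau_\rho x}\le e_{ij}+\delta^{-2}(r_{il}^2e_{il}+r_{jl}^2e_{jl}).$$

Combining the two cases and using (15), we obtain
$$E[|\zeta_{ij}|M_{ij}]\le Ce^{-cx}\Big(e_{ij}+\sum_{l\ne i}r_{il}^2e_{il}+\sum_{l\ne j}r_{jl}^2e_{jl}\Big).$$
Multiply by $r_{ij}^2$, sum over $i\ne j$, and use $\sum_jr_{ij}^2\le C$. This proves (16).

*Step 4: conclusion.* Lemma 1, applied conditionally, gives $\operatorname{Var}(N_{-\{i,j\}}\mid V_i,V_j)\le C(\mu+M_{ij})$. Thus
$$E\big[|N_{-\{i,j\}}-\mu|\;\big|\;V_i,V_j\big]\le M_{ij}+C\sqrt{M_{ij}}+C\sqrt\mu.$$
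Insert (11) into (13), and use (15) and (16). The term with $\sqrt{M_{ij}}$ is bounded by the Cauchy–Schwarz inequality. We get
$$I_2\ge\big(c-Ce^{-cx}-C\sqrt{\mu/k}\big)D_x\ge(c-Ce^{-cx_0})D_x.$$

In view of (12), we can now fix $x_0=x_0(\lambda)$ so that $J''(t)\ge cD_x(t)\ge ce^{-2sx_0}D_{m_*}(t)$ for all $t$. By (2) and (9), $J(1)-J(0)\ge c\Delta_k(\boldsymbol R)$. Since $J(1)-J(0)\le2\sup|F|\,d_k(\boldsymbol R)$, the lower bound follows. □

### 5.3 Proof of Corollary 1

Let
$$h(r)=q^{(1-r)/(1+r)}L^{-r/(1+r)}=(qL)^{-1}(q^2L)^{1/(1+r)}.$$
Since $q^2L\le1$, the function $h$ is nondecreasing. Also $h(0)=q$ and $h(1-\lambda)\le q^{\lambda/2}$. Put $y=\|\boldsymbol R-\boldsymbol I\|_F^2/p\le1/\lambda$. Then
$$qy\le\Delta_k\le L^2q^{\lambda/2}y\le C(qy)^{\lambda/4},$$
which proves (i). Part (ii) is the case $q=L=1$.

For (iii), at most $4p/(\lambda r^2)$ pairs have $|r_{ij}|>r/2$, and they contribute at most $4h(r)/(\lambda r^2)$ to $\Delta_k$. The other pairs contribute at most $\lambda^{-1}L^2h(r/2)\le C_{\lambda,r}h(r)$. The order $h(r)$ is attained by $\lfloor p/2\rfloor$ independent pairs with correlation $r$. □

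### 5.4 Proof of Theorem 2

The two point processes have the same mean measure. The first assertion follows from Lemma 7, applied to $\boldsymbol R$ and to $\boldsymbol I$. It implies the second assertion for $u\ge|\boldsymbol\theta|_\infty$. For $u<|\boldsymbol\theta|_\infty$, both terms in the second assertion lie between $0$ and $e^{-(|\boldsymbol\theta|_\infty-u)^2/2}$. □

### 5.5 Proof of Theorem 3

The centered observations are independent of $\bar{\boldsymbol X}-\bar{\boldsymbol Y}$. Conditionally on them, $\widehat{\boldsymbol Z}$ is centered Gaussian with variances
$$\sigma_i^2=(\widehat{\boldsymbol\Omega}\boldsymbol\Sigma\widehat{\boldsymbol\Omega})_{ii}\big/(\widehat{\boldsymbol\Omega}\boldsymbol\Sigma_n\widehat{\boldsymbol\Omega})_{ii}.$$
With probability tending to one, its correlation matrix satisfies (C1′) with a fixed $\lambda$, and the numerators above are bounded away from zero.

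Let $\boldsymbol D=\boldsymbol\Sigma_n-\boldsymbol\Sigma$. By Bernstein's inequality and a union bound, $|\boldsymbol D|_\infty$, $|\boldsymbol D\boldsymbol\Omega|_\infty$ and $|\boldsymbol\Omega\boldsymbol D\boldsymbol\Omega|_\infty$ are all $O_P(\sqrt{\log p/n})$. With $a=\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{L_1}$,
$$|\widehat{\boldsymbol\Omega}\boldsymbol D\widehat{\boldsymbol\Omega}|_\infty\le|\boldsymbol\Omega\boldsymbol D\boldsymbol\Omega|_\infty+2a|\boldsymbol D\boldsymbol\Omega|_\infty+a^2|\boldsymbol D|_\infty.$$
Therefore $\epsilon_n=\max_i|\sigma_i-1|=O_P(\sqrt{\log p/n})$.

Choose $k'$ with $k'/k\to\infty$, $k'=o(p)$ and $k'(\log p)^3=o(n)$. Define $u$ by $pP(|\xi_1|>u)=k'$. Then $u\to\infty$ and $u^2\le2\log p$. By Lemma 7, the conditional law of $\mathcal N_u(\widehat{\boldsymbol Z})$ is within $o_P(1)$ of the Poisson law with intensity $2\sum_i\phi(z/\sigma_i)/\sigma_i$ on $(u,\infty)$. Likewise, the law of $\mathcal N_u(\boldsymbol\xi)$ is within $o(1)$ of the Poisson law with intensity $2p\phi(z)$.

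The event $\epsilon_nu^2\le1$ has probability tending to one. On this event, convexity and differentiation in $\sigma$ bound the squared Hellinger distance between the two intensities by
$$Cp\,\epsilon_n^2\sup_{|\sigma-1|\le\epsilon_n}\int_u^\infty z^4\phi(z/\sigma)\,dz\le Ck'\epsilon_n^2u^4=o_P(1).$$
By the first expression in (7) and bounded convergence, $d_{TV}\{\mathcal N_u(\widehat{\boldsymbol Z}),\mathcal N_u(\boldsymbol\xi)\}\to0$. Since $k'/k\to\infty$, both processes have at least $k$ points with probability tending to one. On that event they determine $\widehat{\boldsymbol Z}^{[k]}$ and $\boldsymbol\xi^{[k]}$. □
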